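\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bXc}{\boldsymbol{\mathcal{X}}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\varkappa}
\newcommand{\ind}{{\bf 1}}
\newcommand{\Cond}[1]{{\bf [C$_{\boldsymbol{#1}}$]}}
\DeclareMathOperator{\Va}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}

\title{A criterion for exact coupling of partial maxima with $F^\al$-schemes}
\author{Claude}
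\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Borovkov gave sufficient conditions for a random sequence to admit a coupling with an $F^\al$-scheme ($F$ continuous, $\sum\al_n=\infty$) under which the partial maxima and record indicators eventually coincide. We obtain necessary and sufficient conditions. Suppose that the observations lie below the right endpoint of $F$ and are independent, or just asymptotically independent in total variation above non-decreasing levels that the maxima of the scheme eventually exceed. Then the best probability of eventual coincidence is $1$ or $0$ according as an explicit non-random series, built from Hellinger distances, converges or diverges. For arbitrary sequences, we express that probability through conditional Hellinger distances. The series comes from a convergence test for sums of non-increasing functions of the maxima, which extends Klass's criterion. As an application, a standard stationary Gaussian sequence with uniformly positive definite correlation matrices and correlations $O(\ln^{-\beta}n)$, $\beta>2$, can be so coupled with an i.i.d.\ normal sequence. This can fail for $\beta=2$.
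\end{abstract}

\section{Introduction and main results}

For a sequence $\bX=\{X_n\}_{n\ge1}$ of random variables (r.v.'s) with distribution functions (d.f.'s) $F_n$, put
\[
M_n:=\bigvee_{k\le n}X_k,\qquad I_1:=1,\quad I_{n+1}:=\ind(M_{n+1}>M_n),\qquad N_n:=\sum_{k\le n}I_k .
\]
Thus $I_n$ marks a record at time $n$, and $N_n$ counts the records. We use the same symbol for a d.f.\ and its law, and write $G^\leftarrow$ for the quantile function of $G$. The abbreviation ``ev.'' means ``for all sufficiently large $n$''.

Records are well understood in Nevzorov's $F^\al$-scheme \cite{Ne}. This is a sequence $\bXc=\{\Xc_n\}_{n\ge1}$ of independent r.v.'s with d.f.'s $F^{\al_n}$, where $F$ is a continuous d.f.\ and $\al_n>0$. Its maxima, record indicators and record counts will be denoted by $\Mc_n$, $\Ic_n$ and $\Nc_n$. Our standing assumption on the scheme is

\medskip
\Cond1~~$s_n:=\al_1+\cdots+\al_n\to\infty$.
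\medskip

\noindent It is known \cite{BaRe,Ne} that, for every $n$,
\begin{equation}\label{indep}
\Ic_1,\ldots,\Ic_n,\Mc_n\ \mbox{ are independent},\qquad p_n:=\pr(\Ic_n=1)=\al_n/s_n .
\end{equation}
With $E_n:=\sum_{k\le n}p_k$, which tends to infinity, and $V_n:=\sum_{k\le n}p_k(1-p_k)$, this leads to the following limit theorems \cite{DKPS}.
\begin{enumerate}
\item[(A1)] $\Nc_n/E_n\to1$ a.s.
\item[(A2)] If $V_n\to\infty$, then $(\Nc_n-E_n)/\sqrt{V_n}$ is asymptotically standard normal. Otherwise $\Nc_n-E_n$ has a finite limit a.s.
\end{enumerate}

Coupling carries such results over to other sequences. Say that $\bX$ \emph{merges} with $\bXc$ if the two can be realized on one probability space so that $(M_n,I_n)=(\Mc_n,\Ic_n)$ ev.\ a.s. The main theorem of He and Borovkov \cite[Theorem~1]{HB} states that $\bX$ merges with $\bXc$ if it is a \emph{threshold $F^\al$-scheme}. In terms of the event $\Omega_0:=\{F(X_n)<1\mbox{ for all }n\}$, this means the following.

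\medskip
\Cond2~~{\em For some non-decreasing real sequence $\{\ell_n\}$:
\begin{enumerate}
\item[\rm(i)] $\pr(\Omega_0)=1$;
\item[\rm(ii)] the conditional d.f.\ of $X_n$ given $X_1,\ldots,X_{n-1}$ equals $F_n$ on $[\ell_n,\infty)$;
\item[\rm(iii)] $\sum_n\de_n<\infty$, where $\de_n:=\int_{(\ell_n,\infty)}|d(F_n-F^{\al_n})|$;
\item[\rm(iv)] $\pr(\Mc_n>\ell_n\ {\rm ev.})=1$.
\end{enumerate}}

\noindent In \cite{HB}, part (i) is stated as an inequality between right endpoints. The form above also excludes an atom at the right endpoint of $F$. It is the form used in the proof there, and it is clearly necessary for merging. Part (iv) is characterized in \cite{HB} by extending Klass's criterion \cite{Kl84,Kl85} for i.i.d.\ sequences. Earlier, Haiman and his coauthors \cite{Ha,HaPu,HMNP} had coupled the records of certain stationary sequences, Gaussian or $1$-dependent, with those of i.i.d.\ sequences.

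All these coupling results give sufficient conditions only. Our aim is to determine exactly when merging occurs. Theorem~\ref{th1} does this by means of a non-random series, for a class containing all threshold $F^\al$-schemes and all independent sequences with $\pr(\Omega_0)=1$. It rests on a convergence test for sums of functions of the maxima (Theorem~\ref{th2}). Theorem~\ref{th3} gives a criterion with no assumptions on $\bX$. Theorem~\ref{th4} finds the critical logarithmic rate of decay of correlations under Gaussian dependence.

We now set up the statements. Put
\[
\ka(\bX):=\sup\pr(M_n=\Mc_n\ {\rm ev.}),
\]
the supremum being over all couplings of $\bX$ and $\bXc$. It is attained (see Lemma~\ref{le1}). As $I_n$ is a function of $(M_{n-1},M_n)$, merging is equivalent to $\ka(\bX)=1$.

For probability laws $P,Q$, let $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$ and
\[
H^2(P,Q):=1-\int\sqrt{dP\,dQ}\le d_{TV}(P,Q).
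\]
If $X$ has d.f.\ $G$, denote the law of $X\vee x$ by $G^{[x]}$. The discrepancy between two d.f.'s that matters when the current maximum equals $x$ is
\[
D_x(G,\widetilde G):=H^2(G^{[x]},\widetilde G^{[x]})
=\frac12\Bigl(\sqrt{G(x)}-\sqrt{\widetilde G(x)}\Bigr)^2
+\frac12\int_{(x,\infty)}\Bigl(\sqrt{dG}-\sqrt{d\widetilde G}\Bigr)^2 .
\]
It is non-increasing in $x$, since applying the same map to two laws cannot increase $H^2$. Set
\[
h_n(x):=D_x(F_{n+1},F^{\al_{n+1}}),\qquad n\ge1 .
\]
For any sequence $g=\{g_n\}_{n\ge 1}$ of non-increasing functions $g_n:\R\to[0,\infty)$, define
\begin{equation}\label{K}
K(g):=\sum_{n\ge1}\int\biggl(1\wedge\sum_{k=1}^n\frac{s_k}{s_n}\,g_k(x)\biggr)
\bigl(1-F^{\al_{n+1}}(x)\bigr)\,dF^{s_n}(x).
\end{equation}
Finally, let $\bX^*=\{X_n^*\}$ consist of independent r.v.'s with d.f.'s $F_n$. The next condition drops \Cond2(iii) and relaxes \Cond2(ii).

\medskip
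\Cond3~~{\em One has $\pr(\Omega_0)=1$, and there is a non-decreasing sequence $\ell_n\in[-\infty,\infty)$ such that $\pr(\Mc_n>\ell_n\ {\rm ev.})=1$ and
\begin{equation}\label{asind}
d_{TV}\bigl({\rm Law}\{X_n\vee\ell_n\}_{n\ge m},\ {\rm Law}\{X_n^*\vee\ell_n\}_{n\ge m}\bigr)\to0,\qquad m\to\infty .
\end{equation}}

\noindent For independent $X_n$'s one can take $\ell_n\equiv-\infty$, so that \Cond3 reduces to the necessary condition $\pr(\Omega_0)=1$.

\begin{theo}\label{th1}
Under condition \Cond3,
\[
\ka(\bX)=\begin{cases}1&\mbox{if }K(h)<\infty,\\ 0&\mbox{if }K(h)=\infty.\end{cases}
\]
In particular, a sequence of independent r.v.'s merges with $\bXc$ iff $\pr(\Omega_0)=1$ and $K(h)<\infty$.
\end{theo}

Under a merging coupling, $N_n-\Nc_n$ is eventually constant. This gives the following.

\begin{coro}\label{co1}
Whenever $\bX$ merges with $\bXc$, in particular if \Cond3 holds and $K(h)<\infty$, assertions {\rm(A1)} and {\rm(A2)} hold for $N_n$, with the same $E_n$ and $V_n$.
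\end{coro}

The origin of the series \eqref{K} is explained by our second theorem.

\begin{theo}\label{th2}
Let $g_n:\R\to[0,\infty)$, $n\ge1$, be non-increasing functions. Then $\sum_n g_n(\Mc_n)$ converges a.s.\ if $K(g)<\infty$ and diverges a.s.\ if $K(g)=\infty$.
\end{theo}

\begin{rema}\label{re1}
Take $g_n(x)=\ind(x\le\ell_n)$ with $\{\ell_n\}$ non-decreasing. The first factor in the integral in \eqref{K} is then $g_n(x)$. Hence $\pr(\Mc_n>\ell_n\ {\rm ev.})$ is $1$ or $0$ according as
\[
\sum_n\Bigl(F^{s_n}(\ell_n)-\frac{s_n}{s_{n+1}}F^{s_{n+1}}(\ell_n)\Bigr)
\]
converges or diverges. This special case is the problem solved in \cite{Kl84,Kl85} and \cite[Corollary~2]{HB}. Our proof does not use those results.
\end{rema}

The first two parts of the next corollary often decide the matter without computing $K(h)$. The third shows that Theorem~\ref{th1} contains the main theorem of \cite{HB}.

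\begin{coro}\label{co2}
\begin{enumerate}
\item[\rm(i)] Under \Cond3, the condition $\sum_n\int h_n\,dF^{s_n}<\infty$ is sufficient for merging.
\item[\rm(ii)] Under \Cond3, the condition $\sum_n h_n\bigl(F^\leftarrow(e^{-c/s_n})\bigr)<\infty$ for all $c>0$ is necessary for merging.
\item[\rm(iii)] Condition \Cond2 implies \Cond3 and $K(h)<\infty$.
\end{enumerate}
\end{coro}

\begin{rema}
The condition in (i) is not necessary. Let $\al_n\equiv1$ and $X_n=\Xc_n\vee\ell_n$, where $F(\ell_n)=1-n^{-1}\ln n$ for $n\ge3$ and $\ell_1=\ell_2=\ell_3$. By Remark~\ref{re1}, $M_n=\Mc_n$ ev.\ a.s. Yet $h_{n-1}(x)=F(\ell_n)\ind(x<\ell_n)$, so that $\int h_{n-1}\,dF^{n-1}=F^n(\ell_n)\sim1/n$.
\end{rema}

Even among independent sequences, Theorem~\ref{th1} covers strictly more than \Cond2, whatever scheme is used in the latter.

\begin{exam}\label{ex1}
Let $X_n$ be independent, with densities $f_n(x)=1+\ep_n\,{\rm sign}\sin(2^n\pi x)$ on $(0,1)$, where $\ep_n\in[0,1]$. Then $\bX$ merges with the i.i.d.\ uniform sequence iff $\sum_n\ep_n^2/n<\infty$. In particular, it does so if $\ep_n=1/\ln n$ for even $n\ge4$ and $\ep_n=0$ otherwise. This last sequence does not satisfy \Cond2 for any choice of $F$, $\{\al_n\}$ and $\{\ell_n\}$. These claims are proved in Section~2.
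\end{exam}

We turn to arbitrary sequences, for which $\ka(\bX)$ can take any value in $[0,1]$, as mixtures show. Let $\mathbb F=\{\Fc_n\}_{n\ge m}$ be a filtration to which $\{M_n\}_{n\ge m}$ is adapted, and let $F_{n+1|\Fc_n}$ be the conditional d.f.\ of $X_{n+1}$ given $\Fc_n$. Put
\[
S(\mathbb F):=\sum_{n\ge m}D_{M_n}\bigl(F_{n+1|\Fc_n},F^{\al_{n+1}}\bigr).
\]
Write $S_m$ for this sum when $\Fc_n=\sigma(M_m,\ldots,M_n)$.

\begin{theo}\label{th3}
For any sequence $\bX$ and any such filtration, $\ka(\bX)\ge\pr(\Omega_0,\,S(\mathbb F)<\infty)$. Moreover,
\[
\ka(\bX)=\lim_{m\to\infty}\pr(\Omega_0,\,S_m<\infty).
\]
Thus $\bX$ merges with $\bXc$ iff $\pr(\Omega_0)=1$ and $\pr(S_m<\infty)\to1$.
\end{theo}

The coupling in \cite{HB} is built one observation at a time, and each step costs a total variation distance. We instead compare the laws of whole trajectories on the tail $\sigma$-algebra. For this we combine two classical tools: Goldstein's maximal coupling \cite{Go}, and the Hellinger criterion for absolute continuity of Kakutani \cite{Ka} and Kabanov, Liptser and Shiryaev \cite{KLS}. The idea of ignoring everything below the levels $\ell_n$ is taken from \cite{HB}.

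Our last result concerns Gaussian dependence. A Gaussian sequence satisfies \Cond2(ii) only if its terms are independent, whereas \Cond3 allows very long memory. Let $\boldsymbol\xi=\{\xi_n\}_{n\ge1}$ be a stationary Gaussian sequence with standard normal marginal d.f.\ $\Phi$ and correlations $r_n:=\exn\xi_1\xi_{n+1}$, $n\ge0$.

\begin{theo}\label{th4}
\begin{enumerate}
\item[\rm(i)] Suppose that $r_n=O(\ln^{-\beta}n)$ for some $\beta>2$, and that the eigenvalues of all the matrices $(r_{|i-j|})_{i,j\le n}$ are at least some $c>0$. Suppose also that $p_n=O(1/n)$ and $1-F_n\le C(1-F^{\al_n})$ for some $C<\infty$ and all $n$. Then the sequence $X_n:=F_n^\leftarrow(\Phi(\xi_n))$ satisfies \Cond3, so that it merges with $\bXc$ iff $K(h)<\infty$. In particular, $\boldsymbol\xi$ merges with the i.i.d.\ standard normal sequence.
\item[\rm(ii)] Suppose that $\{r_n\}_{n\ge0}$ is convex, $r_n\to0$ and $L:=\limsup_n r_n\ln^2n\in(0,\infty]$. Then, for $F=\Phi$ and $\al_n\equiv1$, one has $\ka(\boldsymbol\xi)\le C_0L^{-1/3}$ with an absolute constant $C_0$.
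\end{enumerate}
\end{theo}

\begin{rema}
Let $r_n=\frac12\bigl(\ln b/\ln(b+n)\bigr)^\beta$ for $n\ge1$, where $b>1$. This is the average of a convex correlation function and that of white noise. So it is convex, and the eigenvalue condition holds with $c=1/2$. Theorem~\ref{th4} gives $\ka=1$ for $\beta>2$, $\ka=0$ for $0<\beta<2$, and $\ka<1$ for $\beta=2$ and large $b$. Thus $\beta>2$ cannot be replaced with $\beta\ge2$. In particular, Berman's condition $r_n\ln n\to0$, under which $M_n$ has the same limit law as in the i.i.d.\ case \cite{Be}, does not imply merging. To our knowledge, the Gaussian couplings in \cite{Ha,HaPu} require summable correlations. The paper \cite{HaPu} also treats several upper order statistics, which we do not consider.
\end{rema}

All necessity statements above concern merging, which involves the maxima. We make no such claim for couplings of the record indicators alone.

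\section{Proofs}

We write $M=\{M_n\}$ and $\Mc=\{\Mc_n\}$, and denote by $\Tc$ the tail $\sigma$-algebra on the space of real sequences. Membership in a set from $\Tc$ also makes sense for a sequence indexed by $n\ge k$. Continuity of $F$ and \Cond1 imply that, a.s.,
\begin{equation}\label{top}
F(\Mc_n)<1\ \mbox{ for all }n,\qquad
\lim_{n\to\infty}F(\Xc_{k+1}\vee\cdots\vee\Xc_n)=1\ \mbox{ for all }k\ge0 .
\end{equation}
We begin with two lemmas used for both Theorem~\ref{th1} and Theorem~\ref{th3}. The first is the maximal coupling theorem; see \cite{Go} and \cite[Ch.~4]{Th}.

\begin{lemo}\label{le1}
Let $Y,Y'$ be real random sequences, and let $d_m$ be the total variation distance between the laws of $\{Y_n\}_{n\ge m}$ and $\{Y'_n\}_{n\ge m}$. The supremum of $\pr(Y_n=Y_n'\ {\rm ev.})$ over all couplings is attained and equals
\[
1-\lim_{m\to\infty}d_m=1-\sup_{A\in\Tc}|\pr(Y\in A)-\pr(Y'\in A)|.
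\]
\end{lemo}

By means of regular conditional distributions, a coupling of functions of two sequences extends to a coupling of the sequences themselves. In the same way, two couplings with a common marginal can be glued together. In particular,
\begin{equation}\label{kappa}
\ka(\bX)=1-\sup_{A\in\Tc}|\pr(M\in A)-\pr(\Mc\in A)|.
\end{equation}

The second lemma is a version of the criterion from \cite{KLS}. We prove it because we cannot assume local absolute continuity. Let a real sequence $\{Y_n\}_{n\ge m}$ be adapted to $\{\Fc_n\}_{n\ge m}$, and let $P_n$ be the regular conditional law of $Y_{n+1}$ given $\Fc_n$. Let $Q_n(x,\cdot)$, $n\ge m$, be Markov kernels on $\R$. Denote by ${\bf Q}_{k,x}$ the law of the Markov chain that starts from $x$ at time $k$ and uses $Q_n$ for the step from $n$ to $n+1$. Put
\[
\eta_n:=H^2\bigl(P_n,Q_n(Y_n,\cdot)\bigr),\qquad S:=\sum_{n\ge m}\eta_n .
\]

\begin{lemo}\label{le2}
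\begin{enumerate}
\item[\rm(i)] There are numbers $\ep_k\to0$ such that, for all $k\ge m$ and all Borel sets $A$,
\[
\pr\bigl(S<\infty,\ \{Y_n\}_{n\ge k}\in A\bigr)\le\exn\,{\bf Q}_{k,Y_k}(A)+\ep_k .
\]
\item[\rm(ii)] Let $\Fc_n=\sigma(Y_m,\ldots,Y_n)$. In any coupling of $Y$ with a Markov chain $Y'$ having kernels $Q_n$, one has $S<\infty$ a.s.\ on $B:=\{Y_n=Y_n'\mbox{ for all }n\ge m\}$.
\end{enumerate}
\end{lemo}

\begin{proof}
(i) Let $\lambda_n(\omega,y)$ be an $\Fc_n\otimes\mathcal B(\R)$-measurable density, with respect to $P_n$, of the absolutely continuous part of $Q_n(Y_n,\cdot)$. Put $\rho_n:=\lambda_n(\cdot,Y_{n+1})^{1/2}$. For Borel $\phi\ge0$,
\begin{equation}\label{sub}
\exn\bigl(\rho_n^2\,\phi(Y_k,\ldots,Y_{n+1})\,|\,\Fc_n\bigr)\le\int\phi(Y_k,\ldots,Y_n,y)\,Q_n(Y_n,dy).
\end{equation}
In particular, $\exn(\rho_n^2|\Fc_n)\le1$. So $Z_k:=\prod_{n\ge k}\rho_n^2$ exists a.s.\ as the limit of a non-negative supermartingale. Iterating \eqref{sub} and using Fatou's lemma, we get
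\begin{equation}\label{Z}
\exn\bigl(Z_k;\,\{Y_n\}_{n\ge k}\in A\bigr)\le\exn\,{\bf Q}_{k,Y_k}(A)
\end{equation}
for cylinder sets $A$. Both sides are finite measures in $A$, so \eqref{Z} holds for all Borel sets by the monotone class theorem.

Next, $\exn(1-\rho_n|\Fc_n)=\eta_n$, and hence $\exn((1-\rho_n)^2|\Fc_n)\le2\eta_n$. On $\{S<\infty\}$, the series $\sum(1-\rho_n)^2$ therefore has a finite compensator, and the martingale $\sum(1-\rho_n-\eta_n)$ has finite predictable quadratic variation. So both $\sum(1-\rho_n)^2$ and $\sum(1-\rho_n)$ converge a.s.\ on that event, and consequently $Z_k\to1$ there. Now (i) follows from \eqref{Z} with $\ep_k:=\exn((1-Z_k)^+;S<\infty)$.

(ii) Here $P_n$ and $\eta_n$ are functions of $(Y_m,\ldots,Y_n)$. Fix $l>m$, and let $\mu,\mu'$ be the laws of $(Y_m,\ldots,Y_l)$ and $(Y'_m,\ldots,Y'_l)$. The measure $\pr((Y_m,\ldots,Y_l)\in\cdot\,;B)$ is bounded by both $\mu$ and $\mu'$, and hence by $\sqrt{d\mu\,d\mu'}$. The last measure is the composition of the geometric mean of the two initial laws, of mass at most $1$, with the kernels $\sqrt{dP_n\,dQ_n}$, of masses $1-\eta_n$. Integrate out the coordinates from the last to the first, using $e^\eta(1-\eta)\le1$. This gives
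\[
\exn\bigl(e^{\eta_m+\cdots+\eta_{l-1}};B\bigr)\le\int e^{\eta_m+\cdots+\eta_{l-1}}\sqrt{d\mu\,d\mu'}\le1 .
\]
Letting $l\to\infty$, we obtain $\exn(e^S;B)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We use Theorem~\ref{th2}, whose proof below does not depend on the present one.

First let the $X_n$'s be independent. Then $M$ is a Markov chain with kernels $Q_n(x,\cdot)=F_{n+1}^{[x]}$. We apply Lemma~\ref{le2} with these kernels to $Y=\{\Mc_n\}_{n\ge m}$ and its natural filtration, so that $\eta_n=h_n(\Mc_n)$.

If $K(h)=\infty$, then $S=\infty$ a.s.\ for each $m$, by Theorem~\ref{th2}. By Lemma~\ref{le2}(ii), the event $\{M_n=\Mc_n\mbox{ for all }n\ge m\}$ is null in every coupling. Hence $\ka(\bX)=0$.

If $K(h)<\infty$, then $S<\infty$ a.s. Take $\bX$ independent of $\bXc$ and put
\[
M^{(k)}_n:=\Mc_k\vee X_{k+1}\vee\cdots\vee X_n,\qquad n\ge k .
\]
This sequence has law $\exn\,{\bf Q}_{k,\Mc_k}$. Let $A_0:=\{y:F(y_n)\to1\}\in\Tc$. Since $F(\Mc_k\vee M_k)<1$ a.s., on the event $\{M^{(k)}\in A_0\}$ we a.s.\ have $M_n^{(k)}=X_{k+1}\vee\cdots\vee X_n=M_n$ ev. Thus, by \eqref{top} and Lemma~\ref{le2}(i), for any $A\in\Tc$,
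\[
\pr(\Mc\in A)=\pr(\Mc\in A\cap A_0)\le\pr(M^{(k)}\in A\cap A_0)+\ep_k\le\pr(M\in A)+\ep_k .
\]
Let $k\to\infty$, and then do the same for the complement of $A$. The laws of $M$ and $\Mc$ are seen to agree on $\Tc$, so $\ka(\bX)=1$ by \eqref{kappa}.

In the general case it now suffices to show that $\ka(\bX)=\ka(\bX^*)$. By \eqref{asind} and Lemma~\ref{le1}, we can couple $\bX$ and $\bX^*$ so that $X_n\vee\ell_n=X_n^*\vee\ell_n$ for all $n>\tau$, where $\tau<\infty$ a.s. Let $M^*_n$ be the partial maxima of $\bX^*$, and put $W_n:=\bigvee_{\tau<j\le n}X_j$ and $W_n^*:=\bigvee_{\tau<j\le n}X_j^*$. As $\{\ell_n\}$ is non-decreasing,
\begin{equation}\label{W}
W_n\vee\ell_n=W_n^*\vee\ell_n,\qquad n>\tau .
\end{equation}
Glue this coupling to an arbitrary coupling of $\bX$ and $\bXc$. We have $F(M_\tau\vee M_\tau^*)<1$ a.s. So, by \eqref{top} and \Cond3, a.s.\ on $\{M_n=\Mc_n\ {\rm ev.}\}$,
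\[
M_n>M_\tau\vee M_\tau^*\vee\ell_n\quad{\rm ev.}
\]
For such $n$, \eqref{W} gives $M_n=W_n=W_n^*=M_n^*$. Hence $\ka(\bX^*)\ge\ka(\bX)$. The reverse inequality follows by exchanging the roles of $\bX$ and $\bX^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We need a bound on maximal correlations. Its proof adapts to maxima a projection argument of the kind used for sums by Dembo, Kagan and Shepp \cite{DKS}.

\begin{lemo}\label{le3}
Let $m\le n$, and let $U$ and $W$ be square integrable functions of $(\Mc_1,\ldots,\Mc_m)$ and $(\Mc_n,\Mc_{n+1},\ldots)$, respectively. Then
\[
|\Cov(U,W)|\le\lfloor s_n/s_m\rfloor^{-1/2}(\Va U\,\Va W)^{1/2}.
\]
\end{lemo}

\begin{proof}
By the Markov property, $\exn(W|\Mc_1,\ldots,\Mc_n)=\phi(\Mc_n)$ for some $\phi$, and $\exn(W|\Mc_1,\ldots,\Mc_m)=\psi(\Mc_m)$. Here $\psi(x)=\exn\phi(x\vee Y)$, where $Y$ has d.f.\ $F^{s_n-s_m}$ and $F^0$ means the unit mass at $-\infty$.

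Let $q:=\lfloor s_n/s_m\rfloor$. Take independent $Y_0,\ldots,Y_q$, where $Y_0$ has d.f.\ $F^{s_n-qs_m}$ and the others have d.f.\ $F^{s_m}$. The r.v.\ $W':=\phi(Y_0\vee\cdots\vee Y_q)$ is distributed as $\phi(\Mc_n)$, and $\exn(W'|Y_i)=\psi(Y_i)$ for $1\le i\le q$. Centered functions of different $Y_i$'s are orthogonal. So Bessel's inequality gives
\[
q\Va\psi(\Mc_m)\le\Va W'\le\Va W .
\]
Since $\Cov(U,W)=\Cov(U,\psi(\Mc_m))$, the lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

Put
\[
\bar g_n(x):=1\wedge\sum_{k\le n}\frac{s_k}{s_n}g_k(x),\qquad
\zeta_n:=\Ic_{n+1}\,\bar g_n(\Mc_n),\qquad
J_{k,n}:=\prod_{k<i\le n}(1-\Ic_i),\quad k\le n.
\]
Then $K(g)=\sum_n\exn\zeta_n$. By \eqref{indep},
\begin{equation}\label{J}
(J_{1,n},\ldots,J_{n,n})\mbox{ is independent of }(\Mc_n,\Xc_{n+1}),\qquad\exn J_{k,n}=s_k/s_n .
\end{equation}

Suppose that $K(g)<\infty$. By \eqref{top}, there are infinitely many records. So for each $k$ there is exactly one $n\ge k$ with $J_{k,n}\Ic_{n+1}=1$, and for this $n$ one has $\Mc_n=\Mc_k$. Therefore
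\[
\sum_kg_k(\Mc_k)=\sum_n\theta_n,\qquad\theta_n:=\Ic_{n+1}\sum_{k\le n}J_{k,n}\,g_k(\Mc_n).
\]
Conditioning on $(\Mc_n,\Xc_{n+1})$ and using \eqref{J} and Jensen's inequality, we get $\exn(1\wedge\theta_n)\le\exn\zeta_n$. Hence $\sum(1\wedge\theta_n)<\infty$ a.s., and so $\sum\theta_n<\infty$ a.s.

Suppose now that $K(g)=\infty$. Define blocks of indices by
\begin{equation}\label{blocks}
n_1:=1,\qquad n_{j+1}:=\min\{n:s_n\ge2s_{n_j}\},\qquad B_j:=\{n_j,\ldots,n_{j+1}-1\}.
\end{equation}
Then $s_{n_j}\le s_n<2s_{n_j}$ for $n\in B_j$, and $s_{n_j}\ge2^{j-i}s_{n_i}$ for $i\le j$. Let
\[
U_j:=\sum_{n\in B_j}J_{n_j,n}\,\zeta_n .
\]
At most one term of this sum is non-zero, so $0\le U_j\le1$ and $\Va U_j\le\exn U_j$. By \eqref{J}, $\exn U_j\ge\frac12\sum_{n\in B_j}\exn\zeta_n$, whence $\sum_j\exn U_j=\infty$. As $U_j$ is a function of $\Mc_{n_j},\ldots,\Mc_{n_{j+1}}$, Lemma~\ref{le3} gives
\[
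|\Cov(U_i,U_j)|\le2^{-(j-i-1)/2}\,\frac{\exn U_i+\exn U_j}2,\qquad i<j .
\]
Thus $\Va\sum_{j\le l}U_j\le C\sum_{j\le l}\exn U_j$ with an absolute constant $C$. By Chebyshev's inequality, $\sum_{j\le l}U_j\to\infty$ in probability, and by monotonicity also a.s.

It remains to compare $\sum U_j$ with our series. Let $k\le n$, $k\in B_i$ and $n\in B_j$. Then $s_k/s_n\le2^{1+i-j}$, and $g_k(\Mc_n)\le g_k(\Mc_k)$ because $g_k$ is non-increasing. Consequently,
\[
U_j\le\max_{n\in B_j}\bar g_n(\Mc_n)\le\sum_{i\le j}2^{1+i-j}\sum_{k\in B_i}g_k(\Mc_k).
\]
Summing over $j$, we obtain $4\sum_kg_k(\Mc_k)\ge\sum_jU_j=\infty$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co2}]
Put $S:=\sum_nh_n(\Mc_n)$. By Theorem~\ref{th2}, $K(h)<\infty$ iff $S<\infty$ a.s. Part (i) follows from Theorem~\ref{th1}, as its series equals $\exn S$.

(ii) Let $x_n:=F^\leftarrow(e^{-c/s_n})$, so that $\pr(\Mc_n\le x_n)=e^{-c}$. If merging occurs, we can choose $t$ with $\pr(S>t)\le e^{-c}/2$. Then
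\[
t\ge\exn(S;S\le t)\ge\sum_nh_n(x_n)\,\pr(\Mc_n\le x_n,\,S\le t)\ge\frac{e^{-c}}2\sum_nh_n(x_n).
\]

(iii) By \Cond2(ii), the r.v.'s $X_n\vee\ell_n$ are independent. So the distance in \eqref{asind} is zero, and \Cond3 holds. If $x>\ell_n$, then
\[
h_{n-1}(x)\le d_{TV}\bigl(F_n^{[x]},(F^{\al_n})^{[x]}\bigr)\le\de_n,
\]
while for any $x$ one has $h_{n-1}(x)\le\sup_A(F^{\al_n}(A)-F_n(A))\le\de_n+F^{\al_n}(\ell_n)$. Hence
\[
h_{n-1}(\Mc_{n-1})\le\de_n+\pr(\Mc_n\le\ell_n\,|\,\Xc_1,\ldots,\Xc_{n-1}).
\]
By \Cond2(iv) and L\'evy's conditional Borel--Cantelli lemma, the conditional probabilities here have an a.s.\ finite sum. Together with \Cond2(iii), this gives $S<\infty$ a.s.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex1}]
For $x\in(0,1)$ we have $|F_n(x)-x|\le\ep_n(x\wedge(1-x))$, and so $(\sqrt{F_n(x)}-\sqrt x)^2\le\ep_n^2(1-x)$. Also, $\ep_n^2/6\le(\sqrt{f_n}-1)^2\le\ep_n^2$ a.e. Therefore
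\[
\ep_n^2(1-x)/12\le h_{n-1}(x)\le\ep_n^2(1-x).
\]
The criterion $\sum\ep_n^2/n<\infty$ now follows from Corollary~\ref{co2}(i),(ii).

Suppose that the particular sequence in the example satisfies \Cond2 for some $F$, $\{\al_n\}$ and $\{\ell_n\}$. It then merges with that scheme, so $\pr(M_n\le\ell_n)\to0$. Since $\pr(M_n\le1-1/n)\ge(1-2/n)^n\to e^{-2}$, the interval $\Delta:=(1-1/n,1)$ lies above $\ell_n\ge\ell_{n-1}$ for large $n$.

Take a large even $n$, and let $v$ be the Lebesgue density of the absolutely continuous part of $G:=F^{\al_{n-1}}$. The law $F^{\al_n}$ has the monotone density $w=\gamma G^{\gamma-1}$ with respect to $G$, where $\gamma=\al_n/\al_{n-1}$. As $f_{n-1}=1$, we have $\int_\Delta|v-1|\,dx\le\de_{n-1}$ and $\int_\Delta|wv-f_n|\,dx\le\de_n$. Considering the cases $w\le2$ and $w>2$ and using $f_n\le2$, we see that
\[
|w\wedge2-f_n|\le|wv-f_n|+2|v-1| .
\]
On at least one half of $\Delta$, the monotone function $w\wedge2-1$ does not change sign. So the left-hand side is at least $\ep_n$ on a subset of $\Delta$ of measure at least $1/(4n)-2^{-n}$. Thus $\de_n+2\de_{n-1}\ge1/(5n\ln n)$ for all large even $n$, which contradicts \Cond2(iii).
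\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
This time we apply Lemma~\ref{le2} with $Y=M$ and $Q_n(x,\cdot)=(F^{\al_{n+1}})^{[x]}$, so that $S=S(\mathbb F)$.

If $F(x)<1$, then by \eqref{top} both $x\vee\Xc_{k+1}\vee\cdots\vee\Xc_n$ and $\Mc_n$ are eventually equal to $\Xc_{k+1}\vee\cdots\vee\Xc_n$. Together with Kolmogorov's zero--one law, this shows that
\begin{equation}\label{triv}
{\bf Q}_{k,x}(A)=\pr(\Mc\in A)\in\{0,1\},\qquad A\in\Tc,\quad F(x)<1 .
\end{equation}
Let $A\in\Tc$ and $\pr(\Mc\in A)=0$. By \eqref{triv}, the set $A\cap\{y:F(y_k)<1\}$ is ${\bf Q}_{k,x}$-null for every $x$. Lemma~\ref{le2}(i), applied to this set, yields
\[
\pr(\Omega_0,\,S(\mathbb F)<\infty,\,M\in A)\le\ep_k\to0 .
\]
Thus $\pr(M\in A)\le1-\pr(\Omega_0,\,S(\mathbb F)<\infty)$. By \eqref{triv}, every tail set or its complement is of the kind just considered. The first assertion now follows from \eqref{kappa}. In particular, $\ka(\bX)\ge\sup_m\pr(\Omega_0,\,S_m<\infty)$.

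Conversely, by \eqref{top} and Lemma~\ref{le2}(ii), in any coupling
\[
\pr(M_n=\Mc_n\mbox{ for all }n\ge m)\le\pr(\Omega_0,\,S_m<\infty).
\]
The left-hand side increases to $\pr(M_n=\Mc_n\ {\rm ev.})$ as $m\to\infty$. Hence $\ka(\bX)\le\liminf_m\pr(\Omega_0,\,S_m<\infty)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
To verify \eqref{asind}, we combine the interpolation behind Berman's comparison inequality \cite{Be} with the standard calculus of Gaussian divergences (cf.\ \cite[Ch.~1]{Nu}).

\begin{lemo}\label{le4}
Let $(Y_1,\ldots,Y_d)$ be a centered Gaussian vector with unit variances, whose correlation matrix $R=(r_{ij})$ has all eigenvalues at least $c\in(0,1]$. Let $Y_i^*$ be i.i.d.\ standard normal, and let $u_i\ge2$. Then, with $C$ depending only on $c$,
\begin{gather*}
d_{TV}^2\bigl({\rm Law}\{Y_i\vee u_i\}_{i\le d},\,{\rm Law}\{Y_i^*\vee u_i\}_{i\le d}\bigr)\le C\sum_{i<j}T_{ij},\\
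T_{ij}:=r_{ij}^2\,u_iu_j\exp\Bigl\{-\frac{u_i^2+u_j^2}{2(1+|r_{ij}|)}\Bigr\}.
\end{gather*}
\end{lemo}

\begin{proof}
For $t\in[0,1]$, let $\varphi=\varphi_t$ be the centered normal density with covariance matrix $R_t:=(1-t)\,{\rm Id}+tR$. Put $\Gamma=(\gamma_{ij}):=R_t^{-1}$, so that $\|\Gamma\|\le1/c$. Recall that
\[
\frac{\partial\varphi}{\partial t}=\frac12\sum_{i\ne j}r_{ij}\,\partial_i\partial_j\varphi .
\]
Let $f(x)\in[0,1]$ be a Borel function of $(x_1\vee u_1,\ldots,x_d\vee u_d)$. Choose smooth $\chi_i=\chi_i(x_i)\in[0,1]$ such that $\chi_i=0$ for $x_i\le v_i:=u_i-1/u_i$, $\chi_i=1$ for $x_i\ge u_i$, and $|\chi_i'|\le2u_i$. For $i\ne j$,
\[
\partial_i\partial_j\bigl[(1-\chi_i\chi_j)\varphi\bigr]
=\partial_i\bigl[(1-\chi_i)\partial_j\varphi\bigr]+\partial_j\bigl[(1-\chi_j)\partial_i(\chi_i\varphi)\bigr].
\]
The first term on the right vanishes for $x_i>u_i$, and its integral over $x_i\in(-\infty,u_i]$ is zero. On that half-line $f$ does not depend on $x_i$, so this term integrates to zero against $f$. The same holds for the second term. Therefore, with $a_{ij}:=r_{ij}\chi_i\chi_j$ for $i\ne j$ and $a_{ii}:=0$,
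\begin{equation}\label{deriv}
\frac d{dt}\int f\varphi\,dx=\frac12\int f\,\Psi\,\varphi\,dx,\qquad\Psi:=\sum_{i,j}\partial_i^*\partial_j^*a_{ij}.
\end{equation}
Here $\partial_i^*a:=-\varphi^{-1}\partial_i(a\varphi)=(\Gamma x)_i\,a-\partial_ia$ is the adjoint of $\partial_i$ in $L^2(\varphi\,dx)$.

We have $\int\Psi^2\varphi\,dx=\sum_{i,j,k,l}\int a_{kl}\,(\partial_k\partial_l\partial_i^*\partial_j^*a_{ij})\,\varphi\,dx$. Move the adjoints to the left using $\partial_k\partial_i^*=\partial_i^*\partial_k+\gamma_{ik}$, and integrate by parts again. Since $a_{ij}=a_{ji}$, the result is
\[
\int\Psi^2\varphi\,dx=\int\sum_{i,j,k,l}\Bigl[\partial_i\partial_ja_{kl}\,\partial_k\partial_la_{ij}
+4\gamma_{ik}\,\partial_ja_{kl}\,\partial_la_{ij}+2\gamma_{ik}\gamma_{jl}\,a_{ij}a_{kl}\Bigr]\varphi\,dx .
\]
In the first of the three sums only the terms with $\{k,l\}=\{i,j\}$ survive, so it equals $2\sum_{i\ne j}(r_{ij}\chi_i'\chi_j')^2$. By $\|\Gamma\|\le1/c$ and the Cauchy--Schwarz inequality, the second is at most $4c^{-1}\sum_{i,j,l}(\partial_la_{ij})^2$ and the third is at most $2c^{-2}\sum_{i,j}a_{ij}^2$. Hence
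\[
\int\Psi^2\varphi\,dx\le C\sum_{i<j}r_{ij}^2u_i^2u_j^2\int_{x_i>v_i,\,x_j>v_j}\varphi\,dx .
\]
Put $b:=1+|r_{ij}|\le2-c$. The marginal density of $(x_i,x_j)$ under $\varphi$ is at most $(2\pi\sqrt c)^{-1}e^{-(x_i^2+x_j^2)/(2b)}$. Since $v_i\ge u_i/2$ and $v_i^2\ge u_i^2-2$,
\[
\int_{v_i}^\infty e^{-x^2/(2b)}dx\le\frac b{v_i}e^{-v_i^2/(2b)}\le\frac{4e}{u_i}e^{-u_i^2/(2b)} .
\]
Thus $\int\Psi^2\varphi\,dx\le C\sum_{i<j}T_{ij}$ uniformly in $t$. It remains to apply the Cauchy--Schwarz inequality in \eqref{deriv} and integrate over $t$.
\end{proof}

(i) The bound on $1-F_n$ and the continuity of $F$ give $\pr(\Omega_0)=1$. Fix $\ep$ with $0<2\ep<\beta-2$. For $n\ge n_0$, with $n_0$ large, define $\ell_n$ and $u_n\ge2$ by
\[
\ell_n:=F^\leftarrow\bigl(\exp\{-s_n^{-1}\ln^\ep s_n\}\bigr),\qquad e^{-u_n^2/2}=n^{-1}(\ln n)^{1/2+2\ep},
\]
and put $\ell_n:=-\infty$ for $n<n_0$. The sequence $\{\ell_n\}$ is non-decreasing. For the blocks \eqref{blocks} and large $j$,
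\[
\pr(\Mc_n\le\ell_n\mbox{ for some }n\in B_j)\le\pr(\Mc_{n_j}\le\ell_{n_{j+1}-1})\le\exp\{-\tfrac12\ln^\ep s_{n_j}\}.
\]
This is summable, because $s_{n_j}\ge2^{j-1}s_1$. So $\Mc_n>\ell_n$ ev.\ a.s.

Since $s_{n-1}/s_n=1-p_n$ and $p_n=O(1/n)$, we have $\ln s_n=O(\ln n)$. Hence
\[
1-F_n(\ell_n)\le Cp_n\ln^\ep s_n=O(n^{-1}\ln^\ep n),\qquad\mbox{whereas}\qquad 1-\Phi(u_n)\sim\frac{\ln^{2\ep}n}{2\sqrt\pi\,n}.
\]
For large $n$ it follows that $F_n^\leftarrow(\Phi(u_n))\le\ell_n$, and so $X_n\vee\ell_n=F_n^\leftarrow(\Phi(\xi_n\vee u_n))\vee\ell_n$. The same representation holds for $\bX^*$, with i.i.d.\ normal r.v.'s in place of the $\xi_n$'s. The total variation distance between laws of sequences is the supremum of the distances between their finite-dimensional marginals. Thus, by Lemma~\ref{le4} with $r_{ij}=r_{|i-j|}$, relation \eqref{asind} will follow from
\begin{equation}\label{sumT}
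\sum_{n_0\le i<j}T_{ij}<\infty .
\end{equation}

If $j-i\le j^{c/4}$, then $i\sim j$, and $1+|r_{ij}|\le2-c$ gives
\[
T_{ij}\le j^{-2/(2-c)+o(1)}\le j^{-1-c/2+o(1)} .
\]
The sum over these $i$ is at most $j^{-1-c/4+o(1)}$, which is summable in $j$.

If $j-i>j^{c/4}$, then $r_{ij}=O(\ln^{-\beta}j)$. As $u_i^2,u_j^2\le2\ln j$, the product $|r_{ij}|(u_i^2+u_j^2)$ is bounded. Therefore
\[
T_{ij}=O\bigl(r_{ij}^2u_iu_j\,e^{-(u_i^2+u_j^2)/2}\bigr)=O\Bigl(\frac{(\ln j)^{2+4\ep-2\beta}}{ij}\Bigr).
\]
The sum over these $i$ is $O(j^{-1}(\ln j)^{3+4\ep-2\beta})$, which is summable in $j$ because $3+4\ep-2\beta<-1$.

This proves \eqref{sumT}, and hence \Cond3. The rest of (i) follows from Theorem~\ref{th1}. For the last assertion, take $F_n=F=\Phi$ and $\al_n\equiv1$, so that $h_n\equiv0$.

(ii) Here $\bX=\boldsymbol\xi$ and $\bXc$ is i.i.d.\ standard normal. Put
\[
\Theta_k:=\sum_{j=k+1}^{2k}M_{2^j},\qquad\Theta_k':=\sum_{j=k+1}^{2k}\Mc_{2^j}.
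\]
It is classical that $\Va\Mc_n=O(1/\ln n)$; see \cite{Pi}. By Lemma~\ref{le3}, $|\Cov(\Mc_{2^i},\Mc_{2^j})|\le C2^{-|i-j|/2}/k$ for $i,j>k$. So $\Va\Theta_k'\le C_1$ with an absolute constant $C_1$.

For $\Theta_k$ we split off a common normal component, as in Mittal and Ylvisaker \cite{MY}. Our assumptions imply that $r_n$ is positive and non-increasing. Let $l:=4^k$. The sequence $(r_n-r_l)^+$, $n\ge0$, is convex and vanishes eventually, so it is positive semidefinite by P\'olya's criterion. Hence $\{\xi_n\}_{n\le l}$ has the law of $\{\sqrt{r_l}\,Z+\xi_n'\}_{n\le l}$, where $Z$ is standard normal and independent of the Gaussian vector $\{\xi'_n\}$. Consequently, $\Theta_k$ is distributed as $k\sqrt{r_l}\,Z$ plus an independent r.v. So, in any coupling and for any $t>0$,
\begin{align*}
\pr(M_n=\Mc_n\mbox{ for all }n\ge2^k)
&\le\pr(|\Theta_k'-\exn\Theta_k'|>t)+\pr(|\Theta_k-\exn\Theta_k'|\le t)\\
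&\le\frac{C_1}{t^2}+\frac t{k\sqrt{r_{4^k}}}.
\end{align*}
The left-hand side increases with $k$ to $\pr(M_n=\Mc_n\ {\rm ev.})$. By the monotonicity of $r_n$, we have $\limsup_kk\sqrt{r_{4^k}}\ge\sqrt L/2$. Thus
\[
\ka(\boldsymbol\xi)\le C_1t^{-2}+2tL^{-1/2}.
\]
If $L<\infty$, take $t=L^{1/6}$. If $L=\infty$, the second term is zero and we let $t\to\infty$.
\end{proof}

\end{document}
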